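\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\oF}{\overline{F}}

\title[On the shortest signature representations]{On the shortest signature representations for systems with independent components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Samaniego's signature expresses the reliability of any coherent system with $n$ i.i.d.\ components through $n$ numbers. We ask which other models of independent lifetimes admit a short representation of this kind. We assume that the vectors of component reliabilities have an irreducible Zariski closure, as they do in the usual analytic models. We show that the length of a representation is at least $n$, that length $n$ characterizes proportional odds, and that length $O(n)$ is possible if and only if all but $O(1)$ of the component reliabilities lie on an algebraic curve of degree $O(n)$. Our main result covers all polynomial lengths. For fixed $C$ and $\eta$ and large $n$, a representation of length $\ell\leqslant n^C$ forces all but $n^\eta$ of the component reliabilities onto a variety of bounded dimension and degree $O(\ell)$. Conversely, such a variety yields a representation of length $O(\ell)$ for these components.
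\end{abstract}

\maketitle

\section{Introduction}

Let a system be built from $n\geqslant 3$ components, labelled by $[n]=\{1,\ldots,n\}$, and let $\phi\colon\{0,1\}^n\to\{0,1\}$ be its structure function. We write $\Phi_n$ for the set of structure functions of \emph{coherent} systems, that is, those which are nondecreasing and depend on every variable. The component lifetimes $X_1,\ldots,X_n$ take values in $(0,\infty)$ and have joint c.d.f.\ $F$. We set $\oF_i(t)=\Pr(X_i>t)$ and $\oF_S(t)=\Pr(T>t)$, where $T$ is the system lifetime.

For continuous i.i.d.\ lifetimes, Samaniego \cite{Sam85} proved that
\begin{equation}\label{eq:sam}
\oF_S(t)=\sum_{k=1}^n s_k(\phi)\,\Pr(X_{k:n}>t),
\end{equation}
where $X_{k:n}$ is the $k$th smallest lifetime and $s_k(\phi)=\Pr(T=X_{k:n})$ does not depend on $F$. Thus the $2^n$ values of $\phi$ can be replaced by the $n$ coordinates of its \emph{signature}. He later asked how far this theory extends beyond the i.i.d.\ case \cite[Section~8.3]{Sam07}.

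Marichal, Mathonet, and Waldhauser \cite[Thm.~4]{MMW} showed that (\ref{eq:sam}), with the same coefficients, holds for all coherent systems precisely when the component states are exchangeable; see \cite{NF,NRS} for formulations in terms of copulas. For independent lifetimes this leaves only the i.i.d.\ case. They also gave a criterion for (\ref{eq:sam}) to hold with other coefficients \cite[Prop.~3]{MMW}. Heterogeneous components were treated by Navarro et al.\ \cite{NSB} through an auxiliary distribution that depends on the system. Coolen and Coolen-Maturi \cite{CC} kept the design separate from the distributions and allowed more terms: for $r$ types of components, in numbers $n_1,\ldots,n_r$, their \emph{survival signature} has $\prod_k(n_k+1)-1$ nontrivial coordinates.

Each of these results concerns one particular formula. In this paper we ask when there is \emph{any} short formula separating the design from the distributions. By a \emph{model} we mean a nonempty family $\cF$ of joint c.d.f.'s of $n$ independent lifetimes. A \emph{signature representation of length $N$} for $\cF$ is an identity
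\begin{equation}\label{eq:rep}
\oF_S(t)=\sum_{k=1}^N s_k(\phi)\,G_k(F,t),\qquad \phi\in\Phi_n,\quad F\in\cF,\quad t>0,
\end{equation}
with arbitrary real functions $s_k$ and $G_k$. We denote the least possible $N$ by $\ell(\cF)$. The family may consist of a single $F$, in which case the coefficients are free to depend on $F$.

The answer is expressed in terms of the Zariski closure $\Omega\subseteq\C^n$ of the set
$$
\Gamma=\big\{(\oF_1(t),\ldots,\oF_n(t)) : F\in\cF,\ t>0\big\}.
$$
We call the model \emph{irreducible} if $\Omega$ is irreducible. This holds whenever a dense subset of $\Gamma$ is an analytic image of a connected real analytic manifold. It therefore covers any fixed choice of exponential, Weibull, gamma, or lognormal components, as well as the nonparametric models behind (\ref{eq:sam}) and the survival signature. For $J\subseteq[n]$, let $\cF_J$ be the marginal model of the components in $J$ and let $\Omega_J\subseteq\C^J$ be the closure of the projection of $\Omega$.

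By a \emph{variety} we mean an irreducible algebraic set. Let $Y\subseteq\C^J$ be a variety of dimension $r$. For $A\subseteq J$ with $|A|=r$, let $d_A(Y)$ be the number of points of $Y$ having prescribed generic coordinates in $A$. We define the \emph{degree} of $Y$ by
\begin{equation}\label{eq:deg}
\deg Y=r!\sum_{|A|=r}d_A(Y).
\end{equation}
For instance, the i.i.d.\ model gives a line of degree $n$, and the model with $r$ types gives a space of dimension $r$ and degree $r!\,n_1\cdots n_r$.

Our main result (Theorem~\ref{thm:main}) says that, in the polynomial range, length and degree agree up to a constant factor and a few components. Fix $C\geqslant 1$ and $0<\eta<1$, and let $n$ be large. If $\cF$ is irreducible and $\ell(\cF)\leqslant n^C$, then there are a set $J$ of at least $n-n^\eta$ components and a variety $Y\supseteq\Omega_J$ of dimension $r\leqslant C/\eta$ such that
\begin{equation}\label{eq:main}
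\ell(\cF_J)-r<\deg Y\leqslant\kappa\,\ell(\cF),
\end{equation}
where $\kappa$ depends only on $C$ and $\eta$. No algebraic relation among the distributions is assumed: the relations are forced by the existence of a short signature. The number $n^\eta$ cannot be replaced by $n^{o(1)}$ if the dimension is to remain bounded (Example~\ref{ex:sharp}).

For shorter representations of irreducible models we obtain complete characterizations. We show that $\ell(\cF)=O(n)$ if and only if, after the removal of $O(1)$ components, $\Omega_J$ is a curve of degree $O(n)$ (Theorem~\ref{thm:linear}). We also give a general lower bound for $\ell(\cF)$, together with its case of equality (Theorem~\ref{thm:lower}). It implies that the survival signature cannot be shortened when the types are algebraically unrelated, and that length $n$ is possible exactly for proportional odds (Corollary~\ref{cor:types}).

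For a single $F$ with exponential components, $\ell(\cF)$ is the number of distinct nonzero subset sums of the failure rates. Our main result is thus related to the inverse Littlewood--Offord theorems of Tao and Vu \cite{TV} and Nguyen and Vu \cite{NV}, which suggested the form of its statement, and to the results of Carpenter et al.\ \cite{CDK} on sets with few subset sums. For general distributions there is no underlying group, and sumsets have to be replaced by products of vector spaces of functions. Inverse theorems for such products were obtained in \cite{BSZ,BCZ,CZ}, in the near-extremal ranges of Vosper's theorem and Freiman's $3k-4$ theorem.

We use the following notation for an irreducible model. Let $\K$ be the field of rational functions on $\Omega$ and let $f_i\in\K$ be the restriction of the $i$th coordinate $p_i$. Since $\Omega$ contains $\mathbf{0}$ and $\mathbf{1}$, no $f_i$ is constant. Unless otherwise stated, subspaces of $\K$ are finite-dimensional over $\C$. We write $\langle\cdots\rangle$ for the linear span and $VW$ for the span of the products $vw$ with $v\in V$ and $w\in W$. Finally, we set
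$$
V_I=\prod_{i\in I}\langle 1,f_i\rangle\quad(I\subseteq[n]),\qquad D=\dim V_{[n]}.
$$
Thus $V_I$ consists of the restrictions to $\Omega$ of the \emph{multiaffine} polynomials (those of degree at most one in each variable) in the $p_i$, $i\in I$.

\section{The shortest possible representations}

In this section we identify $\ell(\cF)$ with a dimension and bound it from above and from below.

The closure of a variety $Y\subseteq\C^J$ in $(\PP^1)^J$ carries the divisor classes $H_i$, $i\in J$, pulled back from a point of the $i$th factor. They satisfy $H_i^2=0$ and $\prod_{i\in A}H_i=d_A(Y)$ for $|A|=r=\dim Y$. Hence $\deg Y=(\sum_iH_i)^r$. In other words, (\ref{eq:deg}) is the usual degree of $Y$ in the Segre embedding, whose coordinates are the multiaffine monomials.

\begin{proposition}\label{prop:dim}
For every irreducible model we have $\ell(\cF)=D-1$. Moreover, $\ell(\cF)<\deg Y+\dim Y$ for every variety $Y\subseteq\C^n$ containing $\Omega$.
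\end{proposition}

\begin{proof}
The least $N$ in (\ref{eq:rep}) is the dimension of the span of the functions $(F,t)\mapsto\oF_S(t)$, $\phi\in\Phi_n$. By independence, $\oF_S(t)$ is the value at $(\oF_1(t),\ldots,\oF_n(t))$ of the multiaffine extension of $\phi$. By \cite[Lemma~2]{MMW}, the set $\Phi_n$ spans all real functions on $\{0,1\}^n$ that vanish at $\mathbf{0}$. Hence $\ell(\cF)$ is the dimension of the space of restrictions to $\Gamma$ of the multiaffine polynomials vanishing at $\mathbf{0}$. This dimension does not change on passing to complex coefficients and to $\Omega$. Since $\mathbf{0}\in\Omega$, it equals $D-1$.

In the Segre embedding, $Y$ spans a projective space of dimension at least $D-1$. The degree of a projective variety exceeds its codimension in its span \cite[Cor.~18.12]{Har}, so $\deg Y>D-1-\dim Y$.
\end{proof}

Call a set $A\subseteq[n]$ \emph{free} if the $f_i$, $i\in A$, are algebraically independent over $\C$. The free sets are the independent sets of a matroid.

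\begin{theorem}\label{thm:lower}
For every irreducible model, $\ell(\cF)$ is at least the number of nonempty free sets. Equality holds if and only if, for every minimal nonfree set $E$, the $f_i$, $i\in E$, satisfy a nonzero multiaffine equation.
\end{theorem}

\begin{proof}
Let $\Bbbk\subseteq\C$ be a countable algebraically closed field over which $\Omega$ is defined, and let $c_1,\ldots,c_n,c'_1,\ldots,c'_n\in\C$ be algebraically independent over $\Bbbk$. The functions
$$
u_B=\prod_{i\notin B}(f_i-c_i),\qquad B\subseteq[n],
$$
span $V_{[n]}$. Given a free set $A$, extend it to a maximal free set $A'$. The projection $\Omega\to\C^{A'}$ is dominant, generically finite, and defined over $\Bbbk$. Hence there is a point $z_A\in\Omega$ with coordinates $c_i$ for $i\in A$ and $c'_i$ for $i\in A'\setminus A$, and its other coordinates are algebraic over the field these generate over $\Bbbk$. Its $i$th coordinate thus equals $c_i$ only for $i\in A$, so that
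$$
u_B(z_A)\neq 0\quad\Leftrightarrow\quad A\subseteq B.
$$
By triangularity, the $u_B$ with $B$ free are linearly independent. The lower bound follows from Proposition~\ref{prop:dim}.

Suppose that every minimal nonfree set $E$ satisfies a nonzero multiaffine equation $P_E=0$. We may take its coefficients in $\Bbbk$, so that the expansion of $P_E$ in products of the $p_i-c_i$ has a nonzero constant term. If $B\supseteq E$, multiplying the equation by $u_B$ expresses $u_B$ through the $u_{B'}$ with $B'\subsetneq B$. By induction, the $u_B$ with $B$ free span $V_{[n]}$, and equality holds.

Conversely, if equality holds and $E$ is a minimal nonfree set, we can write $u_E=\sum_{B\text{ free}}a_Bu_B$. Suppose that $a_B\neq0$ for some $B\not\subseteq E$, and take $B$ maximal with these properties. Evaluation at $z_B$ gives $0=a_Bu_B(z_B)$, a contradiction. Dividing by $u_E$, we obtain
$$
1=\sum_{B\subsetneq E}a_B\prod_{i\in E\setminus B}(f_i-c_i),
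$$
which is a nonzero multiaffine equation.
\end{proof}

\begin{remark}
The count that appears in the case of equality is familiar as the Hilbert function of a multiplicity-free subvariety of $(\PP^1)^n$; see \cite{Bri,AB,EFL}. The case $r=1$ of the next corollary parallels the linear Vosper theorem of \cite{BSZ}.
\end{remark}

We say that components $i$ and $j$ have \emph{proportional odds} if there is a constant $\theta>0$ such that $\oF_j(1-\oF_i)=\theta\,\oF_i(1-\oF_j)$ throughout the model.

\begin{corollary}\label{cor:types}
Let $\cF$ be irreducible, and let $[n]$ be partitioned into classes of sizes $n_1,\ldots,n_r$ such that every choice of one component from each class is free. Then
$$
\ell(\cF)\geqslant\prod_{k=1}^r(n_k+1)-1,
$$
with equality if and only if any two components of the same class have proportional odds. In particular, every irreducible model satisfies $\ell(\cF)\geqslant n$, with equality if and only if all its components have proportional odds.
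\end{corollary}

\begin{proof}
The $\prod_k(n_k+1)$ sets meeting each class at most once are free. By Theorem~\ref{thm:lower}, the bound holds, and it is attained exactly when any two components $i,j$ of the same class satisfy a nonzero multiaffine equation. Since such an equation holds at $\mathbf{0}$ and $\mathbf{1}$, it has the form $a\,f_i(1-f_j)=b\,f_j(1-f_i)$. Both products are nonzero in $\K$ and nonnegative on $\Gamma$, so $ab\neq 0$ and $a/b>0$. For $r=1$ the hypothesis always holds, because no $f_i$ is constant.
\end{proof}

Suppose that the odds $\oF_i(t)/(1-\oF_i(t))$ are $\theta_i\rho(t)$. Given the number of working components, the state $\bfx$ then has conditional probability
$$
w(\bfx)=\prod_i\theta_i^{x_i}\Big/\sum_{|\mathbf{z}|=|\bfx|}\prod_i\theta_i^{z_i},
$$
where $|\bfx|=\sum_ix_i$. This does not depend on $t$, so the weighted signature of \cite[Prop.~3]{MMW} is an explicit representation of length $n$. We can also decide when the coefficients may be taken to be the probabilities $\Pr(T=X_{k:n})$ computed under $F$ itself.

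\begin{corollary}
Let $\{F\}$ be an irreducible model in which ties have probability zero. Then
$$
\oF_S(t)=\sum_{k=1}^n\Pr(T=X_{k:n})\Pr(X_{k:n}>t)
$$
holds for all $\phi\in\Phi_n$ and $t>0$ if and only if the lifetimes are identically distributed.
\end{corollary}

\begin{proof}
Sufficiency is (\ref{eq:sam}). Conversely, the identity is a representation of length $n$, so the odds are $\theta_i\rho(t)$ by Corollary~\ref{cor:types}. The marginals are continuous, since an atom would be common to all of them and would produce ties. Let $q_i$ be the probability that component $i$ fails last. By \cite[Thm.~6]{MMW}, the identity implies that $q_i$ is the conditional probability that $i$ works at time $t$ given that exactly one component works. Hence $q_i=\theta_i/\sum_j\theta_j$. On the other hand, direct integration gives
$$
\frac{q_i}{\theta_i}=\int_0^\infty\frac{1}{1+\theta_i\rho}\,\prod_{j=1}^n\frac{1}{1+\theta_j\rho}\,d\rho.
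$$
These $n$ integrals coincide only if $\theta_1=\cdots=\theta_n$.
\end{proof}

\section{Representations of linear length}

We now characterize the irreducible models whose shortest representation is longer than (\ref{eq:sam}) by at most a constant factor.

For a subspace $V\subseteq\K$ and $f\in\K$, set $\partial_f(V)=\dim(V+fV)-\dim V$. Multiplication by $f^s$ maps $(V+fV)/V$ onto $V\langle1,f\rangle^{s+1}/V\langle1,f\rangle^s$. Therefore
\begin{equation}\label{eq:concave}
\dim V\langle 1,f\rangle^s\leqslant\dim V+s\,\partial_f(V),\qquad s\geqslant 0.
\end{equation}

\begin{lemma}\label{lemma:curve}
Let $f\in\K\setminus\C$ and $I\subseteq[n]$ satisfy $\dim\langle1,f\rangle^nV_I\leqslant cn$. Then there are a subfield $\K'\subseteq\K$ containing $\C(f)$, with $[\K':\C(f)]\leqslant c$, and a set $I'\subseteq I$ with $|I\setminus I'|\leqslant 2c$, such that $f_i\in\K'$ for $i\in I'$ and
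$$
\sum_{i\in I'}[\K':\C(f_i)]\leqslant c^2n.
$$
\end{lemma}

\begin{proof}
Let $E$ be the $\C(f)$-span of $V_I$. Multiplying a $\C(f)$-basis of $E$ chosen in $V_I$ by $1,f,\ldots,f^n$ shows that $\dim_{\C(f)}E\leqslant c$. The ring $\K'=\{u\in\K:uE\subseteq E\}$ lies between $\C(f)$ and $E$. It is therefore a field of degree at most $c$ over $\C(f)$. Build $E$ from $\C(f)$ by multiplying by the spaces $\langle1,f_i\rangle$ one at a time. The dimension increases at fewer than $c$ steps. At any other step, $f_i$ stabilizes the current space, hence also $E$, and so $f_i\in\K'$.

Now build $\langle1,f\rangle^nV_I$ from $\langle1,f\rangle^n$ in the same way, and let $\delta_i$ be the increase in $\C$-dimension at step $i$. Then $\sum_i\delta_i\leqslant cn$. For $f_i\in\K'$, set $\alpha_i=[\C(f,f_i):\C(f_i)]$. The products $f^af_i^b$ with $0\leqslant a<\min(\alpha_i,n+1)$ and $0\leqslant b\leqslant s$ are linearly independent, so (\ref{eq:concave}) gives
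$$
(s+1)\min(\alpha_i,n+1)\leqslant cn+s\,\delta_i.
$$
Letting $s\to\infty$, we get $\min(\alpha_i,n+1)\leqslant\delta_i$. Hence fewer than $c$ indices have $\alpha_i>n$, and the remaining $\alpha_i$ sum to at most $cn$. Since $[\K':\C(f_i)]\leqslant c\,\alpha_i$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:linear}
For every $C\geqslant1$ there is $\kappa=\kappa(C)$ with the following property. If $\cF$ is irreducible and $\ell(\cF)\leqslant Cn$, then there is a set $J$ of at least $n-\kappa$ components such that $\Omega_J$ is a curve of degree at most $\kappa n$. Conversely, for any $\kappa$, an irreducible model having such a set $J$ satisfies $\ell(\cF)<2^\kappa(\kappa n+1)$.
\end{theorem}

\begin{proof}
For the converse, we have $\dim V_J\leqslant\deg\Omega_J+1$ as in Proposition~\ref{prop:dim}, and each further component at most doubles the dimension.

For the direct statement, set $c=10(C+1)$. If $n\leqslant18c$, take $J=\{1\}$. Otherwise, split $[n]$ into sets $I_1$ and $I_2$ of size at least $n/3$. Build $V_{[n]}$ from $V_{I_2}$ by adding the components of $I_1$ one at a time, and call $i\in I_1$ \emph{tame} if it increases the dimension by at most $9(C+1)$. Since $D\leqslant(C+1)n$, at most $n/9$ indices are not tame. By (\ref{eq:concave}), every tame $i\in I_1$ satisfies $\dim\langle1,f_i\rangle^nV_{I_2}\leqslant cn$. We define the tame indices of $I_2$ symmetrically.

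Apply Lemma~\ref{lemma:curve} to $I_1$ and to $f_j$ for a tame $j\in I_2$, obtaining $\K_1$ and $I_1'$. At most $n/9$ indices $i\in I_1'$ have $[\K_1:\C(f_i)]>9c^2$, and $|I_1\setminus I_1'|<n/9$. Hence some tame $i\in I_1'$ has $[\K_1:\C(f_i)]\leqslant9c^2$. Apply the lemma to $I_2$ and this $f_i$, obtaining $\K_2$ and $I_2'$.

Both fields contain $\C(f_i)$, so their compositum $\K^*$ satisfies $[\K^*:\K_1]\leqslant c$ and $[\K^*:\K_2]\leqslant9c^2$. The set $J=I_1'\cup I_2'$ omits at most $4c$ components, and the function field of $\Omega_J$ is contained in $\K^*$. Thus $\Omega_J$ is a curve, and
\[
\deg\Omega_J\leqslant\sum_{l\in J}[\K^*:\C(f_l)]\leqslant(c^3+9c^4)\,n.\qedhere
\]
\end{proof}

\section{Representations of polynomial length}

In this section we prove our main result. The closure $\Omega$ may now have far too large a degree (see Example~\ref{ex:closure}), so the variety $Y$ has to be constructed. We construct it first for a random block of components, from the equations of moderate degree that this block satisfies. We then show that nearly all other components are rational functions on the same variety, and we bound their total contribution to its degree.

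For $I\subseteq[n]$ and $j\geqslant1$, let $\cP_j(I)$ be the space of polynomials in the $p_i$, $i\in I$, of degree at most $j$ in each variable. Its image in $\K$ is $V_I^j$, and we set $h_j(I)=\dim V_I^j$. Let $Z_j(I)\subseteq\C^I$ be the common zero set of the members of $\cP_j(I)$ that vanish on $\Omega_I$. Let $r_j(I)$ be the largest dimension of an irreducible component of $Z_j(I)$ containing $\Omega_I$. It is nonincreasing in $j$.

The next two lemmas are proved in Appendix~\ref{app}. It is essential that their bounds do not depend on $\dim W$ or on $|I|$. In both, $e$ and $m$ are positive integers.

\begin{lemma}\label{lemma:few}
Let $W\subseteq\K$ be a subspace with $1\in W$ and $\dim W^e<\binom{e+m}{m}$. For generic $g=(g_1,\ldots,g_m)$ with entries in $W$, set $U=\langle1,g_1,\ldots,g_m\rangle$. Then there is a polynomial $Q$ of total degree at most $e^2$ such that
\begin{equation}\label{eq:conductor}
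Q(g)\neq0\qquad\text{and}\qquad Q(g)\,W^j\subseteq U^{j+e^2}\quad(j\geqslant0).
\end{equation}
Moreover, for all integers $\lambda\geqslant1$ and $j\geqslant e^2$,
\begin{equation}\label{eq:growth}
\dim W^{\lambda j}\leqslant(2\lambda)^m\dim W^j.
\end{equation}
\end{lemma}

\begin{lemma}\label{lemma:envelope}
Set $L=6m^2$. Suppose that $h_e(I)<\binom{e+m}{m}$ and $j\geqslant3e^2$. Then $r_j(I)\leqslant m$. If moreover $r_j(I)=r_{Lj}(I)=r$, then $Z_{Lj}(I)$ has exactly one $r$-dimensional irreducible component $Z$ containing $\Omega_I$, and
$$
\deg Z\leqslant m!\,h_{Lj}(I)/j^r.
$$
\end{lemma}

From now on we fix $C\geqslant1$ and $0<\eta<1$ and assume that $\ell(\cF)\leqslant n^C$. Implied constants depend only on $C$ and $\eta$, and $n$ is large in terms of these. We set
$$
k=\lceil n^{\eta/2}\rceil,\qquad e=\lfloor k^{1/3}\rfloor,\qquad m=\lfloor6(C+1)/\eta\rfloor+1.
$$
Then $k\geqslant 3e^2$ and
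\begin{equation}\label{eq:room}
\binom{e+m}{m}\geqslant\frac{n^{m\eta/6}}{m!}>n^{C+1}.
\end{equation}
In particular, the dimension hypotheses of both lemmas hold whenever the dimension in question is $O(D)$.

Call $I\subseteq[n]$ \emph{small} if $h_k(I)\leqslant 8(10m)^mD$. Subsets of small sets are small. To find small sets we use Lecouvey's linear form of Pl\"unnecke's inequality \cite{Lec}: for nonzero subspaces $V,W\subseteq\K$,
\begin{equation}\label{eq:plunnecke}
\dim VW\leqslant\alpha\dim V\quad\Rightarrow\quad\dim W^j\leqslant\alpha^j\dim V\quad(j\geqslant1).
\end{equation}

\begin{lemma}\label{lemma:blocks}
Among any $k$ pairwise disjoint subsets $I_1,\ldots,I_k$ of $[n]$, at least half are small.
\end{lemma}

\begin{proof}
Set $D_s=\dim V_{I_1\cup\cdots\cup I_s}$, with $D_0=1$. The sequence
$$
\Psi_s=(D_s/D)^{1/m}+\frac{\log D_s}{\log D}
$$
is nondecreasing and lies in $[0,2]$. Hence $\Psi_s-\Psi_{s-1}\leqslant4/k$ for at least half of the indices $s$. Fix such an index and set $\Delta=\log(D_s/D_{s-1})$. The two terms of $\Psi$ give
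$$
k\Delta\leqslant4m\,(D/D_{s-1})^{1/m}\qquad\text{and}\qquad k\Delta\leqslant4\log D.
$$
Let $\lambda=\lfloor k\Delta\rfloor+1$ and $j=\lceil k/\lambda\rceil$. The second bound gives $\lambda=O(\log n)$, so that $e^2\leqslant j\leqslant2k/\lambda$ and $j\Delta\leqslant2$. By (\ref{eq:plunnecke}),
$$
h_j(I_s)\leqslant\exp(j\Delta)\,D_{s-1}\leqslant8D_{s-1}.
$$
In view of (\ref{eq:room}), Lemma~\ref{lemma:few} applies to $V_{I_s}$. The first bound gives $\lambda\leqslant5m(D/D_{s-1})^{1/m}$, and (\ref{eq:growth}) yields
\[
h_k(I_s)\leqslant h_{\lambda j}(I_s)\leqslant8(2\lambda)^mD_{s-1}\leqslant8(10m)^mD.\qedhere
\]
\end{proof}

We now attach a variety to every nonempty small set $I$. Set $k_a=L^ak$ for $0\leqslant a\leqslant m+1$. By (\ref{eq:growth}), we have $h_{k_a}(I)=O(D)$ for all these $a$. The integers $r_{k_a}(I)$ are nonincreasing in $a$ and lie between $1$ and $m$. Hence there is a least $a\leqslant m$ with $r_{k_a}(I)=r_{k_{a+1}}(I)$. Let $Z(I)$ be the variety given by Lemma~\ref{lemma:envelope} for $j=k_a$. If $r$ is its dimension, then
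\begin{equation}\label{eq:block}
\deg Z(I)=O(D/k^r).
\end{equation}

For $i\notin I$, we say that the pair $(I,i)$ is \emph{regular} if the set $I'=I\cup\{i\}$ is small, $h_k(I')<2h_k(I)$, and $r_{k_a}(I')=r_{k_a}(I)$ for all $a$.

\begin{lemma}\label{lemma:regular}
The following assertions hold.
\begin{enumerate}
\item[$(i)$] If $(I,i)$ is regular, then $Z(I\cup\{i\})$ is the closure of the graph of a rational function $P_i/Q_i$ on $Z(I)$, where $Q_i$ does not vanish identically on $\Omega_I$ and $Q_ip_i=P_i$ on $\Omega$.
\item[$(ii)$] When components are added one at a time in any order, there are $O(\log n)$ steps $(I,i)$ at which $I$ is nonempty and small but $(I,i)$ is not regular.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I'=I\cup\{i\}$ and suppose only that $h_k(I')<2h_k(I)$. The subspaces $V_I^k$ and $f_iV_I^k$ of $V_{I'}^k$ then intersect nontrivially. Hence there are $P_i,Q_i\in\cP_k(I)$ with $Q_i\neq0$ in $\K$ and $Q_ip_i=P_i$ on $\Omega$. For $j\geqslant k$, this equation holds on $Z_j(I')$, and $Z_j(I')$ projects into $Z_j(I)$. Every irreducible component of $Z_j(I')$ containing $\Omega_{I'}$ is therefore the closure of the graph of $P_i/Q_i$ over a variety of the same dimension lying between $\Omega_I$ and $Z_j(I)$. In particular,
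\begin{equation}\label{eq:mono}
r_j(I')\leqslant r_j(I),\qquad j\geqslant k.
\end{equation}

If $(I,i)$ is regular, then $Z(I)$ and $Z(I')$ are defined with the same index $a$ and have the same dimension. Assertion $(i)$ follows from the uniqueness in Lemma~\ref{lemma:envelope}.

For $(ii)$, at most one step leads from a small set to a set that is not small. Among the steps between small sets, only $O(\log n)$ can multiply $h_k$ by $2$ or more. At all the others, (\ref{eq:mono}) shows that the integer $\sum_ar_{k_a}(I)$ does not increase, and it decreases unless the step is regular. Since this integer lies between $0$ and $m(m+2)$, the assertion follows.
\end{proof}

\begin{proposition}\label{prop:glue}
There are a set $J_0\subseteq[n]$ with $n-|J_0|=O(k\log n)$ and a variety $Y_0\subseteq\C^{J_0}$ containing $\Omega_{J_0}$, such that $\dim Y_0\leqslant m$ and $\deg Y_0=O(D)$.
\end{proposition}

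\begin{proof}
For a small set $I'$ and $i\in I'$, define the share of $i$ in the degree of $Z(I')$ by
$$
\sigma(I',i)=\sum_{A\ni i}d_A(Z(I'))\Big/\sum_Ad_A(Z(I')).
$$
These shares sum to $\dim Z(I')\leqslant m$. We put $\sigma(I',i)=0$ if $I'$ is not small. For a nonempty small set $I$, let $S(I)$ be the set of $i\notin I$ such that $(I,i)$ is regular and $\sigma(I\cup\{i\},i)\leqslant1/2$, and set
$$
\beta(I)=n-|I|-|S(I)|,\qquad\tau(I)=\sum_{i\in S(I)}\sigma(I\cup\{i\},i).
$$
We put $\beta(I)=\tau(I)=0$ if $I$ is not small.

Order the components uniformly at random. Let $B=\lfloor n/k\rfloor$, and choose an integer $b\in(B/2,B]$ uniformly and independently of the ordering. Let $I$ consist of the first $b-1$ components, let $i$ be the $b$th, and let $I'=I\cup\{i\}$. The first $k$ consecutive blocks of size $B$ are disjoint and identically distributed, and the first of them contains $I$. By Lemma~\ref{lemma:blocks}, $I$ is small with probability at least $1/2$.

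Given $I'$, the component $i$ is uniform in $I'$. Hence $\mathbb{E}\,\sigma(I',i)\leqslant2m/B$, and $\sigma(I',i)>1/2$ with probability at most $4m/B$. By Lemma~\ref{lemma:regular}$(ii)$, the probability that $I$ is small and $(I,i)$ is not regular is $O(\log n)/B$. Given $I$, the component $i$ is uniform in $[n]\setminus I$. Multiplying these bounds by $n$, we obtain
$$
\mathbb{E}\,\beta(I)=O(k\log n),\qquad\mathbb{E}\,\tau(I)=O(k).
$$
Each of $\beta(I)$ and $\tau(I)$ exceeds five times its mean with probability at most $1/5$. We can therefore fix a nonempty small set $I$ with $\beta(I)=O(k\log n)$ and $\tau(I)=O(k)$.

Set $J_0=I\cup S(I)$, and let $Y_0$ be the closure of the graph of the rational map $(P_i/Q_i)_{i\in S(I)}$ on $Z(I)$. By Lemma~\ref{lemma:regular}$(i)$, it is a variety containing $\Omega_{J_0}$, and it projects birationally onto $Z(I)$ and onto each $Z(I\cup\{i\})$, $i\in S(I)$. Its dimension $r$ is at most $m$.

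On the closure of $Y_0$ in $(\PP^1)^{J_0}$, consider the nef classes $G=\sum_{i\in I}H_i$ and $H=\sum_{i\in J_0}H_i$. We have $G^r=\deg Z(I)$ and $H^r=\deg Y_0$. Let $i\in S(I)$ and $\sigma=\sigma(I\cup\{i\},i)$. By birationality, $d_A(Z(I\cup\{i\}))=d_A(Z(I))$ for $A\subseteq I$, and
$$
H_i\cdot G^{r-1}=(r-1)!\sum_{A\ni i}d_A(Z(I\cup\{i\}))=\frac{\sigma}{r(1-\sigma)}\,G^r\leqslant2\sigma\,G^r.
$$
Summing over $i$ gives $H\cdot G^{r-1}\leqslant(1+2\tau(I))\,G^r$. The Khovanskii--Teissier inequality \cite[Thm.~1.6.1]{Laz} states that nef classes on a complete variety of dimension $r$ satisfy $H^r\,(G^r)^{r-1}\leqslant(H\cdot G^{r-1})^r$. Together with (\ref{eq:block}), it yields
\[
\deg Y_0\leqslant(1+2\tau(I))^r\deg Z(I)=O(k^r)\cdot O(D/k^r)=O(D).\qedhere
\]
\end{proof}

We can now state the main result. Taking $\nu=n^\eta$ in it gives (\ref{eq:main}).

\begin{theorem}\label{thm:main}
For every $C\geqslant1$ and $0<\eta<1$ there are constants $\kappa$ and $n_0$ with the following property. Let $\cF$ be an irreducible model with $n\geqslant n_0$ components and $\ell(\cF)\leqslant n^C$, and let $n^\eta\leqslant\nu\leqslant n/2$. Then there are a set $J$ of at least $n-\nu$ components and a variety $Y\subseteq\C^J$ containing $\Omega_J$, of dimension $r\leqslant C/\eta$, such that
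\begin{enumerate}
\item[$(i)$] $\deg Y\leqslant\kappa\,\ell(\cF)$;
\item[$(ii)$] $1\leqslant d_A(Y)\leqslant\kappa\,\ell(\cF)/\nu^r$ for some set $A\subseteq J$ of $r$ components.
\end{enumerate}
Conversely, every variety $Y\subseteq\C^J$ containing $\Omega_J$ satisfies $\ell(\cF_J)<\deg Y+\dim Y$.
\end{theorem}

\begin{proof}
The converse is Proposition~\ref{prop:dim}, applied to $\cF_J$. For the direct statement, take $J_0$ and $Y_0$ from Proposition~\ref{prop:glue}. For large $n$ we have $n-|J_0|\leqslant\nu/2$. In this proof, freeness refers to the coordinate functions on $Y_0$. Every singleton is free.

Set $s=\lfloor\nu/(2m^2)\rfloor$. Starting from $J_0$, remove a maximal free subset of the remaining components, and do so $ms$ times. At most $\nu/2$ components are removed. The sizes of the removed sets are nonincreasing and lie between $1$ and $m$, so $s$ consecutive ones have the same size $r$. Let $J$ be the set remaining just before the first of these is removed, and let $Y$ be the closure of the projection of $Y_0$ to $\C^J$. Then $|J|\geqslant n-\nu$ and $\dim Y=r$. In the Segre embeddings this projection is linear, so it does not increase the degree. This proves $(i)$.

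The set $J$ contains $s$ disjoint free sets of size $r$. By the exchange property, every free subset of $J$ of size less than $r$ can be enlarged by one element in at least $s$ ways. Thus there are at least $s^r$ ordered free $r$-tuples in $J$. By (\ref{eq:deg}), $\deg Y$ is the sum of the positive integers $d_A(Y)$ over all such tuples, so one of these integers is at most $\deg Y/s^r$. This proves $(ii)$. Finally, $(ii)$ gives $n^{\eta r}\leqslant\kappa n^C$. Since $r$ is an integer, it follows that $r\leqslant C/\eta$ for large $n$.
\end{proof}

Assertion $(ii)$ has the following interpretation. Take $\nu=\varepsilon n$ with a fixed $\varepsilon\in(0,1/2]$, so that $r\leqslant C$ for large $n$. The $r$ components in $A$ serve as baselines: on $Y$, generic values of their reliabilities leave only $O_{C,\varepsilon}(\ell(\cF)/n^r)$ possibilities for the whole vector of remaining reliabilities. In the model of the survival signature, the baselines are one component of each type and there is exactly one possibility.

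The next two examples show that the enlargement of $\Omega_J$ and the exceptional components are both needed in Theorem~\ref{thm:main}.

\begin{example}\label{ex:closure}
Let $n$ be even and let $F$ have $n/2$ exponential components of rate $1$ and $n/2$ of integer rate $M>n$. Counting subset sums gives $\ell(\{F\})=(n/2+1)^2-1$. If $|J|>n/2$, then $\Omega_J$ is a curve of the form $u\mapsto(u,\ldots,u,u^M,\ldots,u^M)$. Its degree exceeds $M$, which is arbitrary. The plane on which the coordinates are equal within each type contains this curve and has degree at most $n^2/2$.
\end{example}

\begin{example}\label{ex:sharp}
Let $\nu=n^{o(1)}$ be a positive integer and let $s$ be the largest integer with $(\nu+2)^s\leqslant n$, so that $s\to\infty$. Consider the nonparametric model with $s$ types of $\nu+1$ components each and one further type containing all other components. By Corollary~\ref{cor:types}, we have $\ell(\cF)\leqslant n^2$. After the removal of any $\nu$ components, each of the first $s$ types is still present. Hence every variety containing $\Omega_J$ has dimension at least $s$.
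\end{example}

\appendix
\section{}\label{app}

In this appendix we prove Lemmas~\ref{lemma:few} and \ref{lemma:envelope}. We use two published results.

The first is the theorem of Eakin and Sathaye \cite{ES} (see also \cite{Cav}). If $R$ is a standard graded algebra over an infinite field and $\dim R_e<\binom{e+m}{m}$, then $R_e=g_1R_{e-1}+\cdots+g_mR_{e-1}$ for generic $g_1,\ldots,g_m\in R_1$.

The second consists of two bounds on Hilbert functions. Let $\Theta\subseteq\C^m$ be an algebraic set whose irreducible components all have dimension $r$. Let $\delta(\Theta)$ be the degree of its closure in $\PP^m$, and let $\mathcal{H}(\Theta,s)$ be the dimension of the space of restrictions to $\Theta$ of the polynomials of total degree at most $s$. Chardin \cite{Cha} proved that
\begin{equation}\label{eq:chardin}
\mathcal{H}(\Theta,s)\leqslant\delta(\Theta)\binom{s+r}{r}.
\end{equation}
Suppose moreover that $\Theta$ is a union of irreducible components of the zero set of a family of polynomials of degree at most $d$, and set $\mu=(m-r)(d-1)$. Chardin and Philippon \cite[Corollaire~3]{CP} proved that
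\begin{equation}\label{eq:CP}
\mathcal{H}(\Theta,s)\geqslant\delta(\Theta)\binom{s-\mu+r}{r},\qquad s>\mu.
\end{equation}
The idea of comparing these two bounds in order to separate irreducible components is taken from Amoroso and Viada \cite{AV}. The differentiation in the first proof below goes back to Kronecker.

\begin{proof}[Proof of Lemma~\ref{lemma:few}]
The Eakin--Sathaye theorem, applied to $\bigoplus_jW^j$, gives $W^e=UW^{e-1}$ for generic $g$. Hence
\begin{equation}\label{eq:module}
W^j\subseteq U^jW^e,\qquad j\geqslant0.
\end{equation}

There are $\binom{e+m}{m}$ monomials of degree at most $e$ in $m$ variables, so every $m$-tuple $g$ of elements of $W$ satisfies a nonzero polynomial equation of degree at most $e$. Let $d\leqslant e$ be the least degree with this property. Since linear dependence is a closed condition, a generic $g$ satisfies no nonzero equation of degree less than $d$.

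Evaluation at $g$ is a linear map from the polynomials of degree at most $d$ to $W^d$. Its matrix depends polynomially on $g$, and its kernel is nonzero for every $g$. By Cramer's rule, there is a polynomial $P_g$ of degree at most $d$, whose coefficients are polynomials in $g$ and not all identically zero, such that $P_g(g)=0$ for all $g$.

For generic $g$, the polynomial $P_g$ is nonzero and hence nonconstant. Choose a nonzero partial derivative $Q_0=\partial_lP_g$. Its degree is less than $d$, so $Q_0(g)\neq0$. Given $u\in W$, replace $g_l$ by $g_l+\epsilon u$ in the identity $P_g(g)=0$ and differentiate at $\epsilon=0$. The variation of the argument contributes $Q_0(g)\,u$, and the variation of the coefficients contributes an element of $U^d$. Therefore $Q_0(g)W\subseteq U^e$. For $Q=Q_0^e$ we obtain $Q(g)W^e\subseteq U^{e^2}$, and (\ref{eq:conductor}) follows from (\ref{eq:module}).

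Fix a monomial order compatible with total degree. Then $\dim U^j$ is the number of standard monomials of degree at most $j$ for the ideal of relations among $g_1,\ldots,g_m$. A divisor of a standard monomial is standard. Dividing all exponents by $2\lambda$ and rounding down thus maps the standard monomials of degree at most $2\lambda j$ to those of degree at most $j$, with fibers of size at most $(2\lambda)^m$. For $j\geqslant e^2$, it follows from (\ref{eq:conductor}) that
\[
\dim W^{\lambda j}\leqslant\dim U^{2\lambda j}\leqslant(2\lambda)^m\dim U^j\leqslant(2\lambda)^m\dim W^j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:envelope}]
We write $\cP_s$ and $Z_s$ for $\cP_s(I)$ and $Z_s(I)$. Choose generic $\gamma_1,\ldots,\gamma_m\in\cP_1$, defining a map $\gamma\colon\C^I\to\C^m$. Their images in $W=V_I$ are generic, so Lemma~\ref{lemma:few} provides $U$ and $Q$. Let $\Omega'$ be the closure of $\gamma(\Omega_I)$, and let $Z'_s\subseteq\C^m$ be the common zero set of the polynomials of total degree at most $s$ that vanish on $\Omega'$. Clearly $\gamma(Z_s)\subseteq Z'_s$, and $Q$ does not vanish identically on $\Omega'$.

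By (\ref{eq:conductor}), for every $u\in\cP_s$ there is a polynomial $R_u$ of total degree at most $s+e^2$ such that $Q(\gamma)\,u=R_u(\gamma)$ on $\Omega_I$. Taking $s=1$, define $\psi=(R_{p_i}/Q)_{i\in I}$ on the set where $Q\neq0$. We claim the following.
\begin{enumerate}
\item[(a)] If $z\in Z_j$ and $Q(\gamma(z))\neq0$, then $\psi(\gamma(z))=z$.
\item[(b)] If $y\in Z'_{2j}$ and $Q(y)\neq0$, then $\psi(y)\in Z_j$ and $\gamma(\psi(y))=y$.
\end{enumerate}

Assertion (a) holds because $Q(\gamma)p_i-R_{p_i}(\gamma)$ belongs to $\cP_{1+e^2}\subseteq\cP_j$ and vanishes on $\Omega_I$.

For (b), set $\xi(u)=R_u(y)/Q(y)$ for $u\in\cP_j$. Two choices of $R_u$ differ by a polynomial of degree at most $2j$ that vanishes on $\Omega'$. Hence $\xi$ is well defined and linear, and $\xi(u)=0$ if $u$ vanishes on $\Omega_I$. We also have $\xi(1)=1$ and $\xi(\gamma_l)=y_l$. If $u$ and $p_iu$ belong to $\cP_j$, then $R_{p_i}R_u-QR_{p_iu}$ vanishes on $\Omega'$ and has degree at most $j+2e^2+1\leqslant2j$. Thus $\xi(p_iu)=\xi(p_i)\xi(u)$. By induction on monomials, $\xi$ is evaluation at $\psi(y)$, which proves (b).

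By (a), the map $\gamma$ is birational onto its image on every variety lying between $\Omega_I$ and $Z_j$, and distinct such varieties have images with distinct closures. In particular, $r_j(I)\leqslant m$.

Now suppose that $r_j(I)=r_{Lj}(I)=r$. Let $Z^{(1)},\ldots,Z^{(N)}$ be the $r$-dimensional irreducible components of $Z_{Lj}$ containing $\Omega_I$, and let $\Theta_a$ be the closure of $\gamma(Z^{(a)})$. The $\Theta_a$ are distinct varieties of dimension $r$, and $\Omega'\subseteq\Theta_a\subseteq Z'_{Lj}\subseteq Z'_{2j}$.

Each $\Theta_a$ is an irreducible component of $Z'_{2j}$. Indeed, let $\Theta'$ be an irreducible component of $Z'_{2j}$ containing it. By (b), $\psi$ maps $\Theta'$ birationally onto a subvariety of $Z_j$, which contains $\Omega_I$ by (a). Hence $\dim\Theta'\leqslant r$ and $\Theta'=\Theta_a$.

We also have $\delta(\Theta_a)=\deg Z^{(a)}$. Indeed, on the Segre closure of $Z^{(a)}$, the coordinate corresponding to the monomial $1$ vanishes on a set of dimension $r-1<m$. The $m$ generic linear forms $\gamma_1,\ldots,\gamma_m$ have no common zero on this set. Thus $(1:\gamma_1:\cdots:\gamma_m)$ is a linear projection whose center misses the closure. Being birational, it preserves the degree.

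Let $\Theta=\bigcup_a\Theta_a$, numbered so that $\Theta_1$ has the least degree. Since $\Omega'\subseteq\Theta_1\subseteq\Theta\subseteq Z'_{Lj}$, we have
$$
\mathcal{H}(\Theta,Lj)=\mathcal{H}(\Theta_1,Lj)=\dim U^{Lj}.
$$
Applying (\ref{eq:CP}) to $\Theta$ with $d=2j$, and (\ref{eq:chardin}) to $\Theta_1$, we obtain
$$
N\,\delta(\Theta_1)\binom{(L-2m)j+r}{r}\leqslant\dim U^{Lj}\leqslant\delta(\Theta_1)\binom{Lj+r}{r}.
$$
It follows that
$$
N\leqslant\Big(\frac{L}{L-2m}\Big)^r\leqslant\Big(1+\frac1{2m}\Big)^m<2,
$$
so $N=1$. The left-hand inequality then gives $\deg Z^{(1)}\,j^r/r!\leqslant\dim U^{Lj}\leqslant h_{Lj}(I)$, as required.
\end{proof}

\end{document}
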